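# A short proof of the maximum principle for forward and backward systems with a convex control domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bahlali's necessary conditions of optimality for a decoupled forward-backward stochastic system. The filtration is Brownian, the control domain is closed and convex, and the data are continuously differentiable with bounded derivatives. The only facts of stochastic analysis used are the isometry and martingale property of the Itô integral and the martingale representation theorem. Solvability of the state and adjoint equations is proved along the way. We also show that Bahlali's sufficient conditions can fail when the terminal map of the backward equation is not affine, and we prove them under a corrected convexity hypothesis.

*Key words and phrases:* forward and backward stochastic differential equation, stochastic maximum principle, adjoint operator, contraction.

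## 1. Introduction

This paper concerns the controlled system

$$
\begin{aligned}
dx_t&=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t, & x_0&\ \text{given},\\
dy_t&=-f(t,x_t,y_t,z_t,v_t)\,dt+z_t\,dW_t, & y_T&=\varphi(x_T),
\end{aligned}\tag{1}
$$

in which a control $v$ with values in a closed convex set is chosen to minimize

$$
J(v)=\mathbf E\Big[g(x_T)+h(y_0)+\int_0^T l(t,x_t,y_t,z_t,v_t)\,dt\Big].\tag{2}
$$

Maximum principles for such systems go back to Peng [11], Xu [14] and Wu [13]. For (1), (2) with smooth Lipschitz data, Bahlali [2] obtained necessary conditions in terms of three adjoint processes. His proof differentiates the state with respect to the control and removes the resulting variational processes by Itô's formula.

The simplest earlier route known to us is that of Meng, Shi and Tang [9], who treat a more general, partially observed problem. They avoid variational equations by using an exact formula for the increment of the cost, a device that in deterministic control goes back to Rozonoer [12]. Their argument rests on quoted existence and stability theorems for forward and backward equations. It also needs an Itô computation in which the endpoint terms are followed separately.

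We keep the increment formula and simplify what lies under it. Adding a unit interval at each end of $[0,T]$ turns all endpoint data into running coefficients. If $I$ denotes forward integration and $I^*$ its Hilbert space adjoint, the state and adjoint equations become

$$
x=IB,\quad (y,z)=I^*\bar f,\qquad\qquad q=IG_{(y,z)},\quad \pi=I^*G_x ,
$$

where $-G$ is the extended Hamiltonian. The increment formula is now just the definition of $I^*$. Since $I$ and $I^*$ have the same norm, one elementary inequality for $I$ gives existence, uniqueness and stability for all these equations. Thus no estimate for a backward equation has to be computed or quoted. Itô's formula, Gronwall's lemma and the Burkholder–Davis–Gundy inequalities are not used.

The ingredients have a history. The duality between forward integrals and linear backward equations originates with Bismut [4]. Lü and Zhang [8] take it as the definition of a solution, and obtain the linear backward estimate from the forward one. Backhoff and Silva [1] express it through adjoint operators, and Jourani and Silva [6] derive the weak principle for forward systems from an abstract multiplier rule. The construction in Lemma 1 is that of Pardoux and Peng [10]. Exponentially weighted norms are due to Bielecki [3], and are used for backward equations in [5]. Turning endpoint costs into running costs is also an old idea. Our contribution is the arrangement that reduces the whole proof to one operator and one estimate.

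Section 2 fixes the assumptions and Section 3 studies $I$. Section 4 proves the main result, Theorem 1 of [2], under its original hypotheses. Section 5 gives the corrected sufficient conditions and a counterexample to those stated in [2]. Sections 6 and 7 cover the global form and the case of a prescribed terminal value.

## 2. Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion, $(\mathcal F_t)$ its augmented natural filtration, and $T>0$. Let $U\subset\mathbf R^r$ be nonempty, closed and convex. The set $\mathcal U$ of admissible controls consists of the progressively measurable $U$-valued processes with $\sup_{t\le T}\mathbf E|v_t|^2<\infty$. A control is optimal if it minimizes $J$ over $\mathcal U$.

The variables $x,y,z$ range over $\mathbf R^n,\mathbf R^m,\mathbf R^{m\times d}$. We write $Y=(y,z)$ and $w=(x,Y,v)$. All spaces carry the Euclidean scalar product, and a star denotes the adjoint of a linear map. Throughout, we make the assumption of [2]:

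$$
\begin{gathered}
b,\sigma,f,l,\varphi,g,h\ \text{ are Borel, continuously differentiable in } w,\\
\text{bounded by } C(1+|w|),\ \text{ and have bounded derivatives in } w.
\end{gathered}\tag{3}
$$

Let $L\ge1$ bound the derivatives of $(b,\sigma),f,l,\varphi,g,h$. Since $U$ is convex, $L$ is also a Lipschitz constant for these maps.

We use two facts of stochastic analysis [7, §§3.2, 3.4].

* For progressively measurable, square-integrable $\alpha,\alpha'$, the integral $\int_0^t\alpha\,dW$ is a continuous martingale, and $\mathbf E[\int_0^t\alpha\,dW\cdot\int_0^t\alpha'\,dW]=\mathbf E\int_0^t\alpha\cdot\alpha'\,ds$.
* Every square-integrable $\mathcal F_T$-measurable vector is a constant plus $\int_0^T z\,dW$, for some progressively measurable, square-integrable $z$.

## 3. Preliminary results

Put $S=[-1,T+1]$. Freeze $W_t$ and $\mathcal F_t$ at their time-$0$ values for $t<0$, and at their time-$T$ values for $t>T$. Let $L^2$ be the space of square-integrable progressively measurable processes on $S$, of whatever dimension the context requires. Its scalar product is $\langle X,X'\rangle=\mathbf E\int_S X_t\cdot X'_t\,dt$ and its norm is $\|\cdot\|$. "Almost everywhere" refers to $dt\otimes d\mathbf P$.

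For $A=(a,\alpha)\in L^2$ define

$$
(IA)_t=\int_{-1}^t a_s\,ds+\int_{-1}^t\alpha_s\,dW_s .
$$

The Cauchy–Schwarz inequality and the isometry give

$$
\mathbf E|(IA)_t|^2\le (T+3)\,\mathbf E\int_{-1}^t|A_s|^2\,ds.\tag{4}
$$

So $I$ is a bounded operator and has an adjoint $I^*$.

**Lemma 1.** *For $\phi\in L^2$, $I^*\phi$ is the unique pair $(y,z)\in L^2$ such that $y$ is continuous, $z=0$ outside $[0,T]$, and*

$$
y_t=\int_t^{T+1}\phi_s\,ds-\int_t^{T+1}z_s\,dW_s,\qquad t\in S.\tag{5}
$$

*Proof.* Represent $\int_S\phi\,ds$ as $c+\int_0^Tz\,dW$, and put $z=0$ outside $[0,T]$. Then $y_t=c+\int_{-1}^tz\,dW-\int_{-1}^t\phi\,ds$ satisfies (5).

Now let $(y,z)$ be any such pair. Take $(a,\alpha)\in L^2$ and put $N_t=\int_{-1}^t\alpha\,dW$. By (5), $y_s=\mathbf E[\int_s^{T+1}\phi\,dt\mid\mathcal F_s]$ and $\int_S\phi\,dt=y_{-1}+\int_S z\,dW$. Fubini's theorem, the martingale property and the isometry give

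$$
\mathbf E\int_S\phi_t\cdot\Big(\int_{-1}^ta_s\,ds\Big)dt=\mathbf E\int_S a_s\cdot\Big(\int_s^{T+1}\phi_t\,dt\Big)ds=\langle y,a\rangle,
$$

$$
\mathbf E\int_S\phi_t\cdot N_t\,dt=\mathbf E\Big[N_{T+1}\cdot\int_S\phi_t\,dt\Big]=\langle z,\alpha\rangle .
$$

Adding these yields $\langle\phi,I(a,\alpha)\rangle=\langle(y,z),(a,\alpha)\rangle$. Hence $(y,z)=I^*\phi$. ∎

**Lemma 2.** *Let $\Lambda$ be $I$ or $I^*$. Let $F:L^2\to L^2$ satisfy $|F(X)-F(X')|\le L|X-X'|$ almost everywhere. Then the equation $X=\Lambda F(X)$ has a unique solution in $L^2$. Moreover, if $X'=\Lambda A'$ with $A'\in L^2$, then*

$$
\|X-X'\|\le C\,\|F(X')-A'\|,
$$

*where $C$ depends only on $L$ and $T$.*

*Proof.* Let $M$ be multiplication by $e^{-\beta t}$, with $\beta=2L^2(T+3)$. Multiply (4) by $e^{-2\beta t}$ and integrate over $S$:

$$
\|MIA\|^2\le\frac{T+3}{2\beta}\,\|MA\|^2=\frac1{4L^2}\|MA\|^2 .
$$

Thus $MIM^{-1}$ has norm at most $1/(2L)$, and so does its adjoint $M^{-1}I^*M$.

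Give $L^2$ the equivalent norm $\|MX\|$ if $\Lambda=I$, and $\|M^{-1}X\|$ if $\Lambda=I^*$. In this norm $\Lambda$ is bounded by $1/(2L)$ and $F$ is $L$-Lipschitz. So $\Lambda F$ is a contraction with constant $1/2$, and it has a unique fixed point. The estimate follows from

$$
X-X'=\big(\Lambda F(X)-\Lambda F(X')\big)+\Lambda\big(F(X')-A'\big)
$$

by absorbing the first term on the right. ∎

Write $[\,c\mid a\mid\xi\,]$ for the function equal to $c$ on $[-1,0)$, to $a$ on $[0,T]$, and to $\xi$ on $(T,T+1]$. Let $c$ be constant, let $\xi$ be square-integrable and $\mathcal F_T$-measurable, and let all processes be square-integrable. The definition of $I$ and Lemma 1 give

$$
dX_t=a_t\,dt+\alpha_t\,dW_t,\ \ X_0=c\iff X=I\big([c\mid a\mid0],[0\mid\alpha\mid0]\big),\tag{6}
$$

$$
dy_t=-\phi_t\,dt+z_t\,dW_t,\ \ y_T=\xi\iff (y,z)=I^*[0\mid\phi\mid\xi].\tag{7}
$$

Here the equations on the left hold on $[0,T]$, and their solutions are continued to $S$ by

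$$
X=[(1+t)c\mid X\mid X_T],\qquad y=[y_0\mid y\mid(T+1-t)\xi],\qquad z=[0\mid z\mid0].
$$

Continue every control outside $[0,T]$ by one fixed point of $U$. Define functions of $(t,w)$ by

$$
B=\big([x_0\mid b\mid0],[0\mid\sigma\mid0]\big),\qquad \bar f=[0\mid f\mid\varphi(x)],\qquad \bar l=[h(y)\mid l\mid g(x)].
$$

Since $x_t=x_T$ after time $T$ and $y_t=y_0$ before time $0$, the problem (1), (2) reads

$$
x=IB(x,v),\qquad Y=I^*\bar f(x,Y,v),\qquad J(v)=\mathbf E\int_S\bar l(x,Y,v)\,dt.\tag{8}
$$

Apply Lemma 2 to the first equation and then to the second. It gives a unique solution $w^v=(x^v,Y^v,v)\in L^2$ for every $v\in\mathcal U$. For two controls it also gives

$$
\|x^v-x^u\|\le C\|B(x^u,v)-B(x^u,u)\|,\qquad \|Y^v-Y^u\|\le C\|\bar f(x^v,Y^u,v)-\bar f(x^u,Y^u,u)\|.
$$

As $B$ and $\bar f$ are Lipschitz, we obtain, with a new constant,

$$
\|w^v-w^u\|\le C\|v-u\|,\qquad u,v\in\mathcal U.\tag{9}
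$$

## 4. Adjoint equations and necessary conditions

Fix $u\in\mathcal U$. From now on all derivatives are evaluated along $w^u$. The adjoint equations of [2] are

$$
dq_t=(l_y+f_y^*q_t)\,dt+(l_z+f_z^*q_t)\,dW_t,\qquad q_0=h_y(y_0^u),\tag{10}
$$

$$
dp_t=-(l_x+b_x^*p_t+\sigma_x^*P_t+f_x^*q_t)\,dt+P_t\,dW_t,\qquad p_T=g_x(x^u_T),\tag{11}
$$

$$
dk_t=-(b_x^*k_t+\sigma_x^*K_t)\,dt+K_t\,dW_t,\qquad k_T=-\varphi_x(x^u_T)^*q_T.\tag{12}
$$

By (6) and (7), each is an equation of the type in Lemma 2, with $F$ affine. So (10) has a unique square-integrable solution, and $\mathbf E|q_T|^2<\infty$ by (4). Then (11) and (12) have unique square-integrable solutions as well.

The Hamiltonian, with these processes inserted, is

$$
H(t,w)=-l(t,w)-(p_t-k_t)\cdot b(t,x,v)-(P_t-K_t)\cdot\sigma(t,x,v)-q_t\cdot f(t,w).
$$

Put $\pi=(p-k,P-K)$, and define on all of $S$

$$
G(t,w)=\bar l+\pi_t\cdot B+q_t\cdot\bar f=\big[\,h(y)+(p_0-k_0)\cdot x_0\ \big|\ -H(t,w)\ \big|\ g(x)+q_T\cdot\varphi(x)\,\big].
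$$

By (6) and (7), equation (10) and the difference of (11) and (12) say exactly that

$$
q=IG_Y,\qquad \pi=I^*G_x.\tag{13}
$$

Let $v\in\mathcal U$, and let $\Delta$ denote the value along $w^v$ minus the value along $w^u$. By (8), $\Delta x=I\Delta B$ and $\Delta Y=I^*\Delta\bar f$. Therefore (13) gives

$$
\langle\pi,\Delta B\rangle=\langle G_x,\Delta x\rangle,\qquad \langle q,\Delta\bar f\rangle=\langle G_Y,\Delta Y\rangle .
$$

Since $\Delta\bar l=\Delta G-\pi\cdot\Delta B-q\cdot\Delta\bar f$, we arrive at the increment formula

$$
J(v)-J(u)=\langle G_v,v-u\rangle+\mathbf E\int_S R^v\,dt,\qquad R^v=\Delta G-G_w\cdot\Delta w.\tag{14}
$$

The gradient of $G(t,\cdot)$ is bounded by $\kappa_t=L(1+|\pi_t|+|q_t|)$, and $\kappa\in L^2$. Hence $|R^v|\le2\kappa|\Delta w|$, and every term above is integrable.

**Theorem 1** (necessary conditions). *Assume (3), and let $u$ be optimal. Then (10)–(12) have unique square-integrable progressively measurable solutions. Almost everywhere on $[0,T]\times\Omega$,*

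$$
H_v(t,w_t^u)\cdot(u_t-a)\ge0\qquad\text{for all }a\in U.\tag{15}
$$

*In particular, this holds with $a=v_t$ for every $v\in\mathcal U$.*

*Proof.* Existence and uniqueness were shown above. Take $v\in\mathcal U$, and for $j\ge1$ put

$$
v^j=u+\frac{v-u}{j}\in\mathcal U,\qquad \delta^j=w^{v^j}-w^u,\qquad \rho^j=\frac{|R^{v^j}|}{|\delta^j|}\quad(0/0=0).
$$

By (9), $\|\delta^j\|\le C\|v-u\|/j$. So $\sum_j|\delta^j|^2$ is integrable, and $\delta^j\to0$ almost everywhere. Since $G(t,\cdot)$ is differentiable, $\rho^j\to0$ almost everywhere. Also $\rho^j\le2\kappa$, so $\|\rho^j\|\to0$ by dominated convergence. Optimality, (14) and the Cauchy–Schwarz inequality now give

$$
0\le j\big(J(v^j)-J(u)\big)\le\langle G_v,v-u\rangle+C\|v-u\|\,\|\rho^j\| .
$$

Letting $j\to\infty$, we get $\langle G_v,v-u\rangle\ge0$.

Given $a\in U$, take $v=a$ on the progressively measurable set $\{G_v\cdot(a-u)<0\}$ and $v=u$ elsewhere. This control is admissible, so that set is null. Let $a$ run through a countable dense subset of $U$. Since $G_v=[0\mid-H_v\mid0]$, continuity in $a$ gives (15). ∎

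## 5. Sufficient conditions

**Theorem 2.** *Assume (3), and let $u\in\mathcal U$ satisfy (15). Suppose that $h$ is convex, that $H(t,\cdot)$ is concave almost everywhere, and that*

$$
x\mapsto g(x)+q_T\cdot\varphi(x)\quad\text{is convex almost surely.}\tag{16}
$$

*Then $u$ is optimal. Condition (16) holds, in particular, if $g$ is convex and $\varphi$ is affine.*

*Proof.* The three hypotheses say that $G(t,\cdot)$ is convex on each of the three parts of $S$. Thus $R^v\ge0$ in (14). The other term of (14) is nonnegative by (15). ∎

Theorems 2 and 4 of [2] assume only the convexity of $g$ in place of (16). In that form they are false.

*Example.* Take all dimensions equal to one, and

$$
T=1,\quad U=[-1,1],\quad x_0=0,\quad b=v,\quad \sigma=f=l=g=0,\quad h(y)=y,\quad \varphi(x)=\cos x .
$$

Then (3) holds, $g$ and $h$ are convex, and $H=-(p-k)v$ is linear in $w$. For $u=0$ we find $q=1$ and $p=k=0$. So $H\equiv0$, and both (15) and condition (17) below hold. However,

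$$
J(v)=\mathbf E\cos\Big(\int_0^1v_t\,dt\Big),\qquad\text{so}\qquad J(1)=\cos1<1=J(0).
$$

The proof in [2] uses the equality $q_T\cdot\Delta y_T=-k_T\cdot\Delta x_T$. This is valid for affine $\varphi$, but not in general.

## 6. The conditions in global form

Consider the maximum condition

$$
H(t,x^u_t,y^u_t,z^u_t,u_t)=\max_{a\in U}H(t,x^u_t,y^u_t,z^u_t,a)\quad\text{almost everywhere on }[0,T]\times\Omega.\tag{17}
$$

**Theorem 3.** *Assume (3). If $u$ is optimal and $H$ is concave in $v$, then (17) holds.*

**Theorem 4.** *Theorem 2 remains true with (17) in place of (15).*

*Proof of Theorems 3 and 4.* A differentiable concave function $\psi$ on the convex set $U$ attains its maximum at $a_0$ if and only if $\psi_v(a_0)\cdot(a_0-a)\ge0$ for all $a\in U$. So (15) and (17) are equivalent when $H$ is concave in $v$. Now apply Theorems 1 and 2. ∎

## 7. A prescribed terminal value

Suppose that the terminal condition in (1) is $y_T=\xi$, where $\xi$ is square-integrable and $\mathcal F_T$-measurable. Take $\bar f=[0\mid f\mid\xi]$. The preceding proofs apply unchanged, with $\xi$ in place of $\varphi(x)$ and $\varphi_x=0$. By uniqueness, $(k,K)=0$. Hence Theorems 1–4 hold with only the two adjoint equations (10) and (11), and (16) reduces to the convexity of $g$. This recovers the results of Section 7 of [2].

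## References

1. Backhoff J., Silva F. J. Some sensitivity results in stochastic optimal control: A Lagrange multiplier point of view. — arXiv:1404.0586.
2. Bahlali S. Necessary and sufficient conditions of optimality for optimal control problems of forward and backward systems. — Teor. Veroyatn. Primen., 2009, v. 54, № 4, p. 730–749.
3. Bielecki A. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. — Bull. Acad. Polon. Sci. Cl. III, 1956, v. 4, p. 261–264.
4. Bismut J.-M. Conjugate convex functions in optimal stochastic control. — J. Math. Anal. Appl., 1973, v. 44, p. 384–404.
5. El Karoui N., Peng S., Quenez M. C. Backward stochastic differential equations in finance. — Math. Finance, 1997, v. 7, № 1, p. 1–71.
6. Jourani A., Silva F. J. Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems. — arXiv:1810.11617.
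7. Karatzas I., Shreve S. E. Brownian Motion and Stochastic Calculus. 2nd ed. New York: Springer, 1991.
8. Lü Q., Zhang X. Well-posedness of backward stochastic differential equations with general filtration. — arXiv:1010.0026.
9. Meng Q., Shi Q., Tang M. A revisit to optimal control of forward-backward stochastic differential system with observation noise. — arXiv:1708.03008.
10. Pardoux É., Peng S. Adapted solution of a backward stochastic differential equation. — Systems Control Lett., 1990, v. 14, № 1, p. 55–61.
11. Peng S. Backward stochastic differential equations and applications to optimal control. — Appl. Math. Optim., 1993, v. 27, № 2, p. 125–144.
12. Rozonoer L. I. L. S. Pontryagin's maximum principle in the theory of optimum systems. I. — Automat. Remote Control, 1959, v. 20, p. 1288–1302.
13. Wu Z. Maximum principle for optimal control problem of fully coupled forward-backward stochastic systems. — Systems Sci. Math. Sci., 1998, v. 11, № 3, p. 249–259.
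14. Xu W. Stochastic maximum principle for optimal control problem of forward and backward system. — J. Austral. Math. Soc. Ser. B, 1995, v. 37, № 2, p. 172–185.
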